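# The Price of a Universal Fair Score in Precision Medicine: A Sharp Law for Scarce Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A common route to fair treatment strategies is to make the estimated treatment effects fair once and to derive decisions from them afterwards. With survival outcomes, the same fair score must then serve many horizons and utilities. We determine what this costs. Suppose that the effects lie in a $d$-dimensional linear model, that there are $L$ protected groups, and that the scarcest treatment goes to a share $q$ of patients. Let $\kappa$ be the largest fraction of the survival gain of the best tailor-made fair strategy that one score, independent of the sensitive attribute, can guarantee for all decision problems. For every $d$, $L$, $q$ and any number of treatments, we prove that
$$\min\{L\kappa,\sqrt d\}\,\log(1+\kappa/q)\asymp\log(1/q),$$
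with absolute constants. An explicit score attains this law and uses no outcome data, so censoring cannot affect its fairness. For two treatments, a guarantee that is uniform in $q$ and $L$ exists if and only if $d\le2$.

## 1 Introduction

### 1.1 Background

Wang et al. (2025), building on Kim and Zubizarreta (2023), propose a universal framework for fair treatment selection from right-censored data. They impute censored times, project the conditional average treatment effect (CATE) on a finite basis under fairness constraints, and read strategies off the fitted function. Their demographic parity constraint equalizes group means, with the stated purpose of making the fit independent of the sensitive attribute. They ask how much survival is lost to fairness, and leave multiple treatments to future work.

Independence is attractive because it makes every later use of the score fair. For a single scalar effect, it costs nothing beyond the price of fairness itself. A survival effect, however, changes with the horizon, with the weights given to toxicity and cost, and with the treatments compared. We ask whether fairness can be imposed once, before these choices are made. The answer depends strongly on scarcity, which is the defining feature of the transplant and intensive care examples that motivate the framework.

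### 1.2 Related Works

For a scalar target, the optimal fair regression is a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020), and thresholding it gives optimal fair classifiers (Gaucher et al., 2023). Strack and Yang (2024) show that the within-group quantile is optimal for all decisions that depend on a scalar posterior mean. This is the case $d=1$ below.

Task-independent fair representations go back to Zemel et al. (2013). McNamara et al. (2017) call their loss relative to a tailor-made fair rule the cost of mistrust. Lechner et al. (2021) prove impossibility results under distribution shift and for equalized odds, and Shen et al. (2021) study which fairness guarantees transfer to unknown tasks. A worst-case utility ratio for privacy-constrained releases is considered in arXiv:2612.08562. None of these works determines $\kappa$. Our ratio also resembles that between classical and non-signalling values of a game, which Amr et al. (2020) bound in terms of the numbers of questions and answers.

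Several tools are borrowed. The decoy score is the elementary construction behind the functional representation lemma (El Gamal and Kim, 2011). The tilted score uses the change of density of Lewis (1978) and hyperplane rounding. A factor $1/\sqrt d$ from one rounding step is classical (see Rothvoss, 2014). Iterating such steps is inspired by work on the log-rank conjecture (Lovett, 2016; Sudakov and Tomon, 2023; Hunter et al., 2024). Here the iteration must serve all decision problems at once and remain exactly fair. Our hard populations draw on range searching lower bounds, including the device of squaring an incidence relation (Chazelle, 1989; Erickson, 1996).

### 1.3 Contributions

1. We determine the price of a universal fair score jointly in the dimension, the number of groups and the scarcity, for any number of treatments (Theorem 3.1).
2. We attain it with one explicit score that depends on neither the treatments nor their shares.
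3. For two treatments, we show that scarcity costs at most a constant factor in dimension two, and an unbounded factor from dimension three (Theorem 3.3).
4. We show that the impossibility persists when only the horizon is unknown and under the 80% rule, and that the guarantee is stable under imputation error (Propositions 3.4 and 3.5).

## 2 Methodology

### 2.1 Motivating Example

Let $S\in\{0,1\}$ and $X\in\{-1,1\}$ be independent and uniform, and suppose that half of the patients can be treated. Let the CATE be $2X$ at a short horizon and $(-1)^SX$ at a long one. At each horizon the optimal strategy is already fair, and the group means of the CATE agree. Yet the two effects together reveal $S$: the rule "treat if both are positive" treats only group 0.

The Wasserstein barycenter repairs the pair to $(2X,0)$, which is useless at the long horizon. No score $Z$ independent of $S$ avoids a loss. With $m_s=\mathbb E[X\mid Z,S=s]$, it keeps at most the fractions $\mathbb E|m_0+m_1|/2$ and $\mathbb E|m_0-m_1|/2$ of the two optimal gains over a lottery, and these sum to at most one. This is the inequality of Clauser et al. (1969).

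### 2.2 Problem Setup

A patient has covariates $X$, a sensitive attribute $S$ with at most $L$ values, and potential survival times $T(1),\dots,T(K)$, where $K\ge2$. Let $\mu_a(X,S)$ be the conditional expected utility of treatment $a$, for example $\mathbb E[\min\{T(a),t\}\mid X,S]$ at horizon $t$. As in Wang et al. (2025), the effects lie in the span of an integrable basis $\boldsymbol b(X,S)\in\mathbb R^d$:
$$\mu_a=\mu_0+\beta_a^\top\boldsymbol b,\qquad a=1,\dots,K,\tag{1}$$
where $\mu_0$ is a common baseline. Different horizons and utilities give different $\beta=(\beta_1,\dots,\beta_K)$. A *population* is a law of $(X,S)$ together with a basis.

Fix positive treatment shares $\mathbf q=(q_1,\dots,q_K)$ summing to one, and write
$$q=\min_aq_a,\qquad \ell=\log(1/q),\qquad Y=\boldsymbol b-\mathbb E[\boldsymbol b\mid S].$$
A strategy $g$ assigns treatment $a$ with probability $g_a(X,S)$. It is *fair* if $\mathbb E[g_a\mid S]=q_a$ for all $a$. Its survival value is $\mathcal V(g)=\sum_a\mathbb E[g_a\mu_a]$. The gain of a fair strategy over a lottery with the same shares is
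$$G(g)=\mathcal V(g)-\mathcal V(\mathbf q)=\sum_a\mathbb E[g_a\,\beta_a^\top Y].$$
Let $G^*(\beta)$ be the maximum over fair strategies. It is attained, by weak-* compactness.

A *score* $Z$ is a possibly randomized function of $(X,S)$ with values in a standard Borel space. It is *fair* if it is independent of $S$. Every strategy based on a fair score and having overall shares $\mathbf q$ is fair. Let $G_Z(\beta)$ be the largest gain among these strategies.

**Definition 2.1.** The *retention* of $Z$ is the largest $r\in[0,1]$ such that $G_Z(\beta)\ge rG^*(\beta)$ for every $\beta$. We define $\kappa(d,L,\mathbf q)$ as the infimum, over populations, of the supremum of the retention over fair scores.

The benchmark $G^*$ already pays for fairness, so $\kappa$ measures only the price of universality. It is nonincreasing in $d$ and $L$.

### 2.3 Proposed Framework

We combine two scores.

**The decoy score.** Release $(X_1,\dots,X_L)$, where $X_S=X$ and each other $X_s$ is drawn independently from group $s$. The law of this vector does not depend on $S$.

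**The tilted score.** Let $\nu$ be a finite measure on $\mathbb R^d$ with finite first moment, and let $\Pi$ be the orthogonal projection on the span of its support. The *Lewis map* of $\nu$ is the positive semidefinite matrix $\Lambda$ constructed in Lemma A.1. It has the same range as $\Pi$ and satisfies
$$\int\frac{(\Lambda y)(\Lambda y)^\top}{|\Lambda y|}\,d\nu(y)=\Pi.\tag{2}$$
Here $|\cdot|$ is the Euclidean norm, and we use the conventions $0/0=0$ and $\operatorname{sgn}0=0$.

Let $\Lambda_0$ be the Lewis map of the law of $Y$, and put $R=|\Lambda_0Y|$. Let $U$ be the within-group rank of $R$ from the top, with ties broken at random. Thus, given $S$, the variable $U$ is uniform on $(0,1)$ and $R$ is a nonincreasing function of $U$.

Let $\rho$ be the law of $z=(k,\zeta_1,\zeta_2,\dots)$, where $k\ge0$ has probability $2^{-k-1}$ and, independently, the $\zeta_i$ are i.i.d. $N(0,I_d)$. For fixed $z$, put $F_0=\operatorname{sgn}(\zeta_1^\top\Lambda_0Y)$. For $k\ge1$, put
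$$W_{k,0}=\mathbb 1\{U\le2^{-k}\},\qquad W_{k,i}=W_{k,i-1}\{1+\operatorname{sgn}(\zeta_i^\top\Lambda_{k,i}Y)\},\qquad F_k=W_{k,k}-W_{k,0},$$
where $\Lambda_{k,i}$ is the Lewis map of the measure $\mathbb E[W_{k,i-1}\mathbb 1\{Y\in\cdot\}]$. In words, we take the most extreme patients of each group, cut them $k$ times by random hyperplanes, and recompute the geometry after every cut.

The patient's score is drawn with density
$$w(z)=1+\tfrac12\{F_k-\mathbb E[F_k\mid S]\}$$
with respect to $\rho$, where expectations hold $z$ fixed. Since $F_k\ge-1$ and $\mathbb E[F_k\mid S]\le1$, we have $w\ge0$. Each $F_k$ averages to zero over the Gaussian vectors, so $\int w\,d\rho=1$. Finally, $\mathbb E[w(z)\mid S]=1$. Hence the score has law $\rho$ in every group, and
$$\mathbb E[Y\mid Z=z]=\tfrac12\mathbb E[YF_k].\tag{3}$$

**The proposed score** $Z^\circ$ tosses a fair coin and releases its outcome together with the corresponding one of these two scores.

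### 2.4 Estimation

The construction uses only the population, which we take as known. The gain of a strategy based on $Z^\circ$ is determined by the *fair basis* $\widetilde{\boldsymbol b}=\mathbb E[\boldsymbol b\mid Z^\circ]$, so it suffices to release this $d$-dimensional vector.

Once a horizon and utility are chosen, estimate $\beta$ from a censored training sample by any method, without fairness constraints. One option is the imputation and doubly robust projection of Wang et al. (2025). Let $\widehat g$ maximize the estimated gain among strategies based on $Z^\circ$ with shares $\mathbf q$. For two treatments, $\widehat g$ thresholds $(\widehat\beta_1-\widehat\beta_2)^\top\widetilde{\boldsymbol b}$.

## 3 Theoretical Properties

All proofs are in the Appendix.

### 3.1 Trade-off between Universality and Survival Value

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $d,L\ge1$, $K\ge2$ and $\mathbf q$, the number $\kappa=\kappa(d,L,\mathbf q)$ satisfies*
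$$c\log\frac1q\ \le\ \min\{L\kappa,\sqrt d\}\,\log\Big(1+\frac\kappa q\Big)\ \le\ C\log\frac1q .$$
*In every population, the retention of $Z^\circ$ satisfies the left inequality for all $K$ and $\mathbf q$ simultaneously.*

The middle expression increases with $\kappa$, so the theorem bounds $\kappa$ from both sides. Three regimes are of particular interest.

**Corollary 3.2.**

*(i) If $q$ is bounded away from zero, then $\kappa\asymp\min\{d,L\}^{-1/2}$.*

*(ii) With no bound on the number of groups,*
$$q^{1-c/\sqrt d}-q\ \le\ \inf_L\kappa\ \le\ q^{1-C/\sqrt d}-q.$$

*(iii) If $d>4C^2$ and $q\le L^{-2}$, then $1/L\le\kappa\le2C/L$.*

Retention $1/L$ is what one gets by personalizing care for one randomly chosen group and running a lottery for the others. By (iii), for a scarce treatment no fair score can guarantee more than a constant multiple of this, even in a model of fixed dimension.

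### 3.2 The Critical Dimension

The upper bound in Theorem 3.1 is uninformative for small $d$. The next result identifies the dimension at which a uniform guarantee first fails.

**Theorem 3.3.** *Let $K=2$.*

*(i) $\kappa(1,L,\mathbf q)=1$.*

*(ii) $\kappa(2,L,\mathbf q)\ge1/432$ for all $L$ and $\mathbf q$.*

*(iii) $\kappa(3,L,\mathbf q)\le3(\log_2J+4)/J$ for every integer $J\ge1$ with $L\ge2^J$ and $q\le16^{-J}$.*

*Hence $\inf_{L,\mathbf q}\kappa(d,L,\mathbf q)>0$ if and only if $d\le2$.*

Part (i) is the known scalar result. The score in (ii) depends on $\mathbf q$. By (iii), three patient-level quantities with unspecified weights already rule out every constant guarantee.

### 3.3 Horizons, Tolerances and Censoring

**Proposition 3.4.**

*(i) Theorems 3.1 and 3.3 remain true, with other constants, if the score may depend on the full law of $(X,S,T(1),\dots,T(K))$ and need only serve the restricted mean survival times at horizons $t\in(0,1)$, each satisfying (1).*

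*(ii) Suppose that scores need only satisfy $\mathbb P(Z\in B\mid S=s)\ge\gamma\,\mathbb P(Z\in B\mid S=s')$ for all $B,s,s'$, where $0<\gamma<1$. Then the best guaranteed retention relative to $G^*$ is at most $\kappa/\gamma$.*

The 80% rule therefore improves the guarantee by a factor of at most $5/4$. The last result does not assume (1).

**Proposition 3.5.** *Condition on the training sample. Let $r$ be the retention of $Z^\circ$, and put $\epsilon=\mathbb E\max_a|\mu_a-\mu_1-(\widehat\beta_a-\widehat\beta_1)^\top\boldsymbol b|$. Then $\widehat g$ is exactly fair, and for every fair strategy $g$,*
$$\mathcal V(\widehat g)-\mathcal V(\mathbf q)\ge r\{\mathcal V(g)-\mathcal V(\mathbf q)\}-4\epsilon .$$

Errors of imputation, estimation and specification thus affect only the survival value.

## 4 Conclusion

We have determined the worst-case price of imposing fairness before the treatment decision is specified. It is a square-root factor for widely available treatments and can be far larger for scarce ones. This favors fixing the horizon and utility first when allocating resources such as transplants. Our constants are not optimized, and particular populations may be much easier than the worst case. Open questions include the exact rate in dimension three and the cost of estimating the covariate law.

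# Appendix

We repeatedly use $\log(1+\theta x)\ge\theta\log(1+x)$ for $x\ge0$ and $\theta\in[0,1]$.

## A Guarantees for the Two Scores

Put $\alpha=2/(\pi\sqrt d)$, and let $\dagger$ denote the pseudoinverse.

**Lemma A.1.** *The Lewis map exists. For $u\in\mathbb R^d$ and $\zeta\sim N(0,I_d)$, let*
$$H(y)=\mathbb E[\operatorname{sgn}(\zeta^\top\Lambda y)\operatorname{sgn}(\zeta^\top\Lambda^\dagger u)].$$
*Then $H(y)$ has the sign of $u^\top y$ for $\nu$-almost every $y$, and*
$$\int|\Lambda y|\,d\nu\le d,\qquad\int\frac{(u^\top y)^2}{|\Lambda y|}\,d\nu=|\Lambda^\dagger u|^2,\tag{4}$$
$$\int H(y)\,u^\top y\,d\nu\ \ge\ \frac2\pi|\Lambda^\dagger u|\ \ge\ \alpha\int|u^\top y|\,d\nu.\tag{5}$$

*Proof.* On the range of $\Pi$, minimize $\int|\Lambda y|\,d\nu-\log|\det\Lambda|$ over positive definite $\Lambda$, and extend the result by zero. (If $\Pi=0$, take $\Lambda=0$.) The objective is strictly convex and coercive. The minimizer is therefore unique, and it is measurable in any parameter on which $\nu$ depends measurably. By polar decomposition, it also minimizes over all invertible maps. Differentiating along $(I+\varepsilon B)\Lambda$ for arbitrary $B$ gives (2).

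Since $u^\top y=(\Lambda^\dagger u)^\top\Lambda y$ almost everywhere, (4) follows from (2). If $\chi$ is the cosine of the angle between these two vectors, then $H=(2/\pi)\arcsin\chi$, and $\chi\arcsin\chi\ge\chi^2$. This gives the sign claim and the first inequality in (5). The second follows from Cauchy–Schwarz and (4). ∎

**Lemma A.2.** *Fix $k\ge1$ and $u\in\mathbb R^d$. Put $f=u^\top Y$ and $V_i=\prod_{j\le i}\{1+\operatorname{sgn}(\zeta_j^\top\Lambda_{k,j}^\dagger u)\}$. Taking the Gaussian vectors independent of the patient,*
$$\mathbb E[V_kF_kf]\ge2\sinh\{\tfrac k2\log(1+\alpha)\}\ \mathbb E[W_{k,0}f_+].$$

*Proof.* Let $P_i=\mathbb E[V_iW_{k,i}f_+]$, $N_i=\mathbb E[V_iW_{k,i}f_-]$ and $D_i=P_i-N_i$. The left side equals $D_k-D_0$, because $\mathbb EV_k=1$.

Integrating over $\zeta_i$ turns $V_iW_{k,i}$ into $V_{i-1}W_{k,i-1}(1+H)$, where $H$ is as in Lemma A.1 for the current measure. Since $H$ has the sign of $f$, the sequence $P_i$ is nondecreasing. Together with (5), this gives
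$$D_i-D_{i-1}\ge\alpha(P_{i-1}+N_{i-1})\ge\alpha(P_0+|D_{i-1}-P_0|).$$
If $P_0=0$ we are done. Otherwise write $D_i-P_0=P_0\sinh\theta_i$ and $\lambda=\log(1+\alpha)$. Then
$$\sinh\theta_i\ge\sinh\theta_{i-1}+(e^\lambda-1)\cosh\theta_{i-1}\ge\sinh(\theta_{i-1}+\lambda).$$
Thus $\theta_k-\theta_0\ge k\lambda$, which implies $\sinh\theta_k-\sinh\theta_0\ge2\sinh(k\lambda/2)$. ∎

**Lemma A.3.** *The retention $r$ of the tilted score satisfies*
$$r\ge\frac q{10}\sinh\frac{\ell}{22\sqrt d},\qquad\text{and hence}\qquad\sqrt d\,\log(1+r/q)\ge\frac\ell{440}.$$

*Proof.* Subtracting a common vector from the $\beta_a$ changes no gain, so assume $\sum_aq_a\beta_a=0$. Put
$$f_a=\beta_a^\top Y,\qquad \|\beta_a\|=|\Lambda_0^\dagger\beta_a|,\qquad \sigma=\sum_aq_a\|\beta_a\|.$$
Suppose that functions $h_a(z)$ have $\rho$-mean zero and satisfy $h_a\ge-q_a/2$ and $\sum_ah_a\le1/2$. Then $g_a=q_a+h_a-q_a\sum_{a'}h_{a'}$ is a strategy with shares $\mathbf q$, and its gain is $\sum_a\mathbb E[h_a(Z)f_a]$. We use two such strategies.

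*First strategy.* Take $h_a=(q_a/2)\operatorname{sgn}(\zeta_1^\top\Lambda_0^\dagger\beta_a)$ when the first coordinate of $z$ is $0$, and $h_a=0$ otherwise. By (3) and (5),
$$G_Z\ge\sigma/(4\pi).\tag{6}$$
Also $G^*\le\sum_a\mathbb E|f_a|\le\sigma\sqrt d/q$. So $r\ge q/(4\pi\sqrt d)$, which implies the first claim when $q>1/16$.

*Second strategy.* Let $q\le1/16$. Let $k\ge1$ be the largest integer with $8^kq\le1/2$, and put $n=2^k$. Then $k\log2\ge\ell/7$. Let $\mathcal A$ consist of the $n$ treatments with the largest $\|\beta_a\|$, or of all treatments if $K\le n$. Set $h_a=0$ outside $\mathcal A$. For $a\in\mathcal A$, take
$$h_a=\tfrac q2\big(2^{k+1}\,\mathbb 1\{\text{the first coordinate of }z\text{ is }k\}\,V_k-1\big),$$
where $V_k$ is defined with $u=\beta_a$. These functions are admissible, since $\sum_ah_a\le qn^3\le1/2$.

Put $x=\alpha k(\log2)/2$, so that $x\le\frac k2\log(1+\alpha)$. By (3) and Lemma A.2,
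$$G_Z\ge\frac q2\sinh x\sum_{a\in\mathcal A}\mathbb E[W_{k,0}(f_a)_+].\tag{7}$$

*Comparison.* Let $g$ be any fair strategy. On $\{U>1/n\}$ we have $R\le n\,\mathbb E[R\mid S]$, so $\mathbb E[g_aR\,\mathbb 1\{U>1/n\}]\le nq_ad$. By Cauchy–Schwarz, (4) and $n^2q\le1$,
$$\sum_a\mathbb E[g_a|f_a|\mathbb 1\{U>1/n\}]\le\sum_a\|\beta_a\|\sqrt{nq_ad}\le\sigma\sqrt{nd/q}\le\frac{\sigma\sqrt d}{q\sqrt n}.$$
Every treatment outside $\mathcal A$ has $\|\beta_a\|\le n^{-1}\sum_{a'}\|\beta_{a'}\|$. Therefore, again by (4),
$$\sum_{a\notin\mathcal A}\mathbb E[g_a|f_a|]\le\mathbb E\Big(\sum_{a\notin\mathcal A}f_a^2\Big)^{1/2}\le\Big(d\sum_{a\notin\mathcal A}\|\beta_a\|^2\Big)^{1/2}\le\frac{\sigma\sqrt d}{q\sqrt n}.$$
The rest of $G(g)$ is at most the sum in (7). By convexity,
$$\sinh x\le\alpha\sinh(\tfrac12\log n)\le\frac{\sqrt n}{\pi\sqrt d}.$$
Combining these bounds with (6) and (7) gives $G^*\le(2+8)G_Z/(q\sinh x)$. Since $x\ge\ell/(22\sqrt d)$, the first claim follows. The second follows from $\sinh y\ge(e^y-1)/2$. ∎

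**Lemma A.4.** *The retention $r$ of the decoy score satisfies $r\ge1/L$ and $Lr\log(1+r/q)\ge c_1\ell$, where $c_1>0$ is absolute.*

*Proof.* We may assume that there are exactly $L$ groups. Apply an optimal fair strategy to each record $(X_s,s)$. This produces $L$ independent votes with law $\mathbf q$, one of which is the patient's own. Following a uniformly chosen vote has gain $G^*/L$. This proves the first claim, and also the second when $L\le3$. Assume $L\ge4$.

*A plurality rule.* Give treatment $a$ a set of $m_a=\lfloor q_a/q\rfloor$ tickets, and let $M=\sum_am_a$. Then $m_aq\ge q_a/2$ and $\max\{2,1/(2q)\}\le M\le1/q$. A voter for $a$ picks each of its tickets with probability $q/q_a$, and otherwise abstains. The ticket with the most votes wins, with ties broken uniformly. With probability $Mq$ we assign the treatment that owns the winner. With probability $q_a-m_aq$ we assign $a$ regardless of the votes. The shares of this rule are $\mathbf q$.

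Let $D$ be the expected largest ticket count minus $Lq$, so that $D\ge0$. Given that a voter abstains, the winner is uniform. Given that the voter picks a ticket, each other ticket wins with a common probability, which we write as $(1-\gamma)/M$. Counting the voters who pick the winner gives $D=LMq\gamma(1-1/M)$, so $\gamma\ge D/L$.

Let $P(a,a')$ be the probability of assigning $a'$ when the patient's own vote is $a$. For $a'\ne a$,
$$P(a,a')=q_{a'}-\gamma\,\frac{m_aq}{q_a}\,m_{a'}q\le(1-\gamma/4)q_{a'}.$$
Let $P'=(\gamma/4)I+(1-\gamma/4)\mathbf 1\mathbf q^\top$. Then $I+P'-P$ is a Markov kernel preserving $\mathbf q$. Applying it to the patient's own vote is a fair strategy, so its gain is at most $G^*$. By linearity, the gain of $P$ is at least that of $P'$, which is $\gamma G^*/4$. Hence
$$r\ge D/(4L).\tag{8}$$

*A lower bound on $D$.* For $1\le j\le L$, put $\lambda_j=q\lfloor L/j\rfloor$ and $B_j=\lceil1+1/\lambda_j\rceil$. The inequality $B_j^j\le M$ holds for $j=1$ and fails for $j=L$. Take the largest $j$ for which it holds, and write $\lambda,B$ for $\lambda_j,B_j$. Since $B_{j+1}\le4B\le B^3$,
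$$\ell/2\le\log M\le6j\log B.\tag{9}$$

Run a $j$-round tournament on $B^j$ tickets. Each round uses $\lfloor L/j\rfloor$ fresh voters, splits the survivors into batches of size $B$, and keeps a leader of each batch, with ties broken uniformly. Put $v=\max\{1,\sqrt\lambda\}$. The expected count of a batch leader exceeds $\lambda$ by at least $v/12$:

- If $\lambda<1/8$, the excess is at least $1-e^{-B\lambda}-\lambda\ge1/2$.
- If $\lambda\ge1/8$, the difference $\Delta$ of two counts has $\mathbb E\Delta^2=2\lambda$ and $\mathbb E\Delta^4\le2\lambda+12\lambda^2\le28\lambda^2$. By Hölder's inequality, the excess is at least $\mathbb E|\Delta|/2\ge\sqrt{\lambda/14}\ge v/12$.

Given the votes up to any round, the champion is uniform among that round's survivors. So the champion collects this expected excess in every round, and $D\ge jv/12$. Since $Lq\le2j\lambda$,
$$D\log\Big(1+\frac D{Lq}\Big)\ge\frac{jv}{288}\log\Big(1+\frac v\lambda\Big)\ge\frac{j\log B}{576}.$$
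Now use (8) and (9). ∎

## B Hard Populations

In this section $S$ is uniform and $X$ takes finitely many values. The scarcest treatment has an integrable random coefficient $u$, and all other coefficients are zero. With $f_u=u^\top\boldsymbol b$, a fair strategy that gives this treatment with probability $g$ has gain $\mathbb E[gf_u]-q\,\mathbb Ef_u$.

A *selection* is a random vector $\mathbf X=(X_1,\dots,X_L)$, independent of $u$, in which each $X_s$ has the law of $X$ given $S=s$. Put $\bar f_u(\mathbf X)=L^{-1}\sum_sf_u(X_s,s)$.

**Lemma B.1.** *For every fair score there is a selection such that, for every $\tau$,*
$$\mathbb EG_Z(u)\le q\tau-q\,\mathbb Ef_u+\mathbb E\{\bar f_u(\mathbf X)-\tau\}_+.\tag{10}$$
*Consequently, $\kappa\le x$ if $\mathbb EG^*(u)>0$ and the right side is at most $x\,\mathbb EG^*(u)$ for every selection.*

*Proof.* Given $Z$, draw each $X_s$ from the law of $X$ given $Z$ and $S=s$. Since $Z$ is independent of $S$, this is a selection, and $\mathbb E[g(Z)f_u]=\mathbb E[g(Z)\bar f_u(\mathbf X)]$ for each fixed $u$. Use $g\bar f_u\le g\tau+(\bar f_u-\tau)_+$ and average over $u$. ∎

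**Lemma B.2.** *Let $0<\delta\le1/8$. If $\sqrt d\ge6\ell/\delta$ and $L\ge\ell/(q\delta^2)$, then $\kappa\le80q\delta$.*

*Proof.* By monotonicity, take $L=\lceil\ell/(q\delta^2)\rceil$. Put $m=\lceil32\ell^2/\delta^2\rceil$, so that $m+1\le d$ and $qL\le m/2$. Let $X$ be Bernoulli$(q)$ in each group, and take
$$f_u(X,s)=X(\xi_s^\top\zeta-\delta),\qquad\zeta\sim N(0,I_m).$$
This corresponds to the basis $X(\xi_s,1)$ and the coefficient $u=(\zeta,-\delta)$.

To choose the unit vectors $\xi_s$, draw them independently and uniformly from $\{\pm m^{-1/2}\}^m$. For a set $\Phi$ of groups, write $\sigma_\Phi=|\sum_{s\in\Phi}\xi_s|$. A normalized Rademacher sum $W$ satisfies $\mathbb Ee^{W^2/4}\le\sqrt2$, so
$$\mathbb E\sum_{\Phi\ne\emptyset}q^{|\Phi|}\exp\frac{m\sigma_\Phi^2}{4|\Phi|}\le(1+q)^L2^{m/2}\le e^m.$$
Fix a realization in which the sum is at most $e^m$. Every $\Phi$ of size $j$ then has $\sigma_\Phi^2\le4j+4j^2\ell/m$, and hence
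$$\sqrt{2\ell}\,\sigma_\Phi\le\sqrt{8j\ell}+\delta j/2\le\delta j+4\ell/\delta=:y_j.$$

Take $\tau=4\ell/(\delta L)\le4q\delta$. Given $\Phi=\{s:X_s=1\}$ of size $j$, the variable $L(\bar f_u-\tau)$ is $N(-y_j,\sigma_\Phi^2)$. Its positive part has mean at most $\sigma_\Phi e^{-\ell}\le qy_j$. Since $\mathbb E|\Phi|=qL$, the right side of (10) is at most
$$q\tau+q^2\delta+q(q\delta+\tau)\le10q^2\delta.$$

For the benchmark, treat the patients with $X=1$ in groups where $\xi_s^\top\zeta>\delta$, and use a lottery in the other groups. This shows that $\mathbb EG^*\ge q(1-q)\{(2\pi)^{-1/2}-\delta\}\ge q/8$. ∎

**Lemma B.3.** *Let $q^{1/3}\le\eta\le1/20$, and put $x=q/\eta^3$ and $k=\lceil6\ell/\log(1/\eta)\rceil$. If $\sqrt d\ge8k$ and $Lx\ge k$, then $\kappa\le70x$.*

*Proof.* Take $L=\lceil k/x\rceil$, $m=8k$ and $n=\lceil1/\eta\rceil$. Each group has $n$ *active* types, each of probability $q$, and one inactive type. This is possible because $nq\le2\eta^2$. Since $k\le7\ell/\log(1/\eta)\le1/q$, the total number of active types is $nL\le4k\eta^2/q\le q^{-2}$.

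Give each active type an independent vector $\xi\sim N(0,I_m/m)$ and the effect
$$f_u=1-(\xi^\top\zeta)^2/\eta^2,\qquad\zeta\sim N(0,I_m).$$
Inactive patients have effect zero. The basis $\mathbb 1\{\text{active}\}(1,\xi\xi^\top)$ has dimension $1+m(m+1)/2\le d$.

Take $\tau=k/L\le x$, and fix a value of the selection. If $\bar f_u>\tau$, then the selection contains more than $k$ active types, and their average of $(\xi^\top\zeta)^2$ is below $\eta^2$. By Markov's inequality, at least half of their $k$-subsets $\Phi$ satisfy $\sum_{\Phi}(\xi^\top\zeta)^2\le2k\eta^2$.

For a fixed $\Phi$ with Gram matrix $\Gamma_\Phi$, bound the probability of this last event by the volume of the ball times the maximum of the Gaussian density. The result is at most $(2e\eta^2)^{k/2}(\det\Gamma_\Phi)^{-1/2}$. Since $\bar f_u\le1$,
$$\mathbb E_\zeta(\bar f_u-\tau)_+\le2(2e\eta^2)^{k/2}\max_\Phi(\det\Gamma_\Phi)^{-1/2},\tag{11}$$
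where the maximum runs over all $k$-sets of active types.

Each determinant is distributed as a product of $k$ independent variables $\chi^2_p/m$ with $p\ge7k$. For these,
$$\mathbb E(\chi_p^2/m)^{-k}=m^k\Big/\prod_{i=1}^k(p-2i)\le2^k.$$
Therefore
$$\mathbb E\max_\Phi(\det\Gamma_\Phi)^{-1/2}\le\{(nL)^k2^{k^2}\}^{1/(2k)}\le2^{k/2}/q.$$
As $4e\eta\le1$ and $\eta^k\le q^6$, the right side of (11) has mean at most $2q^2$. Thus (10) is bounded, uniformly over selections, by a positive function of the vectors $\xi$ whose mean is at most
$$qx+nq^2/\eta^2+2q^2\le5qx.$$

For the benchmark, note that $|\zeta|^2\le4m$ with probability at least $3/4$. Given such a $\zeta$, each active type independently has $f_u\ge3/4$ with probability at least $\eta/6$. So each group contains such a type with probability at least $1-e^{-1/6}\ge1/7$. Treat one such type if there is one, and a share $q$ of the group taken from its inactive patients otherwise. Averaging also over the vectors $\xi$,
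$$\mathbb EG^*\ge9q/112-nq^2\ge q/14.$$
Some realization of the vectors therefore satisfies the condition of Lemma B.1 with ratio $70x$. ∎

## C Proofs of the Main Results

**Proof of Theorem 3.1.** Put $\Psi(x)=\min\{Lx,\sqrt d\}\log(1+x/q)$. This function is increasing, and $\Psi(\theta x)\ge\theta^2\Psi(x)$ for $\theta\in[0,1]$. The retention of $Z^\circ$ is at least half that of either component. Lemmas A.3 and A.4 therefore give the left inequality.

For the right inequality, let $C_0=64000^2$. We claim that if $x\in(0,1]$ and $\Psi(x)\ge C_0\ell$, then $\kappa\le70x$.

- If $x\ge8000q$, put $\eta=(q/x)^{1/3}$. Then $\log(1+x/q)\le4\log(1/\eta)$. With $k$ as in Lemma B.3, we get $\min\{Lx,\sqrt d\}\ge C_0k/28\ge8k$, so that lemma applies.
- If $x<8000q$, put $\delta=x/(64000q)$. Then $\log(1+x/q)\le64000\delta$, which gives both hypotheses of Lemma B.2. Hence $\kappa\le80q\delta\le x$.

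If $\Psi(\kappa)\ge140^2C_0\ell$, the claim with $x=\kappa/140$ gives $\kappa\le\kappa/2$. This contradicts $\kappa\ge1/L$. ∎

**Proof of Corollary 3.2.** In (i), $\log(1+\kappa/q)\asymp\kappa$ and $\ell\asymp1$. In (ii), Lemma A.3 shows that $L\kappa\to\infty$ as $L\to\infty$. In (iii), $\kappa\ge1/L\ge\sqrt q$ gives $\log(1+\kappa/q)\ge\ell/2$, so $\min\{L\kappa,\sqrt d\}\le2C<\sqrt d$. ∎

**Proof of Theorem 3.3.** Let $u$ be the coefficient of the scarcer treatment minus that of the other.

(i) Release the randomized within-group rank of $Y$. An optimal fair strategy treats the top or the bottom share $q$ of each group, and so depends only on this rank.

(ii) By (i), we may assume that the support of $Y$ spans $\mathbb R^2$. By Auerbach's lemma, choose coordinates in which $|u|_\infty\le\mathbb E|u^\top Y|\le2|u|_\infty$ for all $u$. By homogeneity, it suffices to consider $|u|_\infty=1$. Write $f=u^\top Y$. The fair strategy $q+q\{\mathbb 1(f>0)-\mathbb P(f>0\mid S)\}$ shows that $G^*\ge q/2$.

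On each side of the square $|u|_\infty=1$, the function $f=f_t$ is affine in a parameter $t\in[-1,1]$. Split the patients according to the sign of the slope, and reverse $t$ for those with negative slope. This gives eight families, each with a set $E$ of patients on which $f_t$ is nondecreasing. For one family, define
$$h(t)=\max\{\mathbb E[wf_t]:0\le w\le\mathbb 1_E,\ \mathbb E[w\mid S]\le q\}.$$
This function is continuous, nondecreasing and at most $1$. For each $u$, one of its two families has $h\ge G^*/2\ge q/4$ at the corresponding parameter.

Let $t_1$ be the least $t$ with $h(t)\ge q/4$, and discard the family if there is none. Given $t_i$, choose a maximizer $w_i$ that vanishes where $f_{t_i}<0$, and put $p_i(t)=\mathbb E[w_if_t]$. This is a nondecreasing affine minorant of $h$ that equals $h$ at $t_i$. Let $t_{i+1}$ be the first later point where $h=4p_i$, and stop if there is none. Since $h(t_{i+1})\ge4h(t_i)$, there are at most $2+\log_4(1/q)$ points $t_i$.

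The affine function $p_{i+1}-4p_i$ is negative at $t_i$ and zero at $t_{i+1}$. Hence $p_{i+1}\ge4p_i$ from $t_{i+1}$ onwards. Put $v_1=w_1$ and $v_i=(w_i-\max_{j<i}w_j)_+$, so that $\sum_iv_i\le1$. Given $t\ge t_1$, take the last $i$ with $t_i\le t$. Since $f_t\ge0$ on the supports of $w_1,\dots,w_i$,
$$\mathbb E[v_if_t]\ge p_i(t)-\sum_{j<i}p_j(t)\ge\tfrac23p_i(t)\ge h(t)/6.$$

List the functions from all families as $v_1,\dots,v_N$. They satisfy $\sum_iv_i\le8$ and $Nq\le10$. For each $u$, one of them has $\mathbb E[v_if]\ge G^*/12$. Define
$$\mathbb P(Z=i\mid X,S)=(v_i+q-\mathbb E[v_i\mid S])/18,$$
and put $Z=0$ with the remaining probability. This score is fair. Treat when $Z=i$, and otherwise treat with the constant probability that makes the total share $q$. That probability is at most $1/2$, so the gain is at least $\mathbb E[v_if]/36\ge G^*/432$.

(iii) Take $L=2^J$ equally likely groups $s=1,\dots,L$. Let $X$ be Bernoulli$(q)$ in each, and use the basis $X(1,s,s^2)$. Choose $j$ uniformly from $\{1,\dots,J\}$, and then a uniform dyadic block $I$ of $2^j$ groups, with midpoint $s_I$. Put
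$$f_u(X,s)=X\,\frac L{|I|}\Big\{1-\frac{4(s-s_I)^2}{|I|^2}\Big\}.$$
Treating the patients with $X=1$ in the groups of $I$, and using a lottery elsewhere, gives $G^*\ge\frac23q(1-q)\ge q/3$. Also $-q\,\mathbb Ef_u\le q^2L^3\le q/J$.

Take $\tau=1/J$. Suppose that $\Phi=\{s:X_s=1\}$ has size $n\ge1$. Its elements have variance at least $(n^2-1)/12$. So $\bar f_u>0$ requires that $n\le2|I|$ and that the mean of $\Phi$ be at distance less than $|I|/2$ from $s_I$. At most one block of each size qualifies, and it is drawn with probability $|I|/(JL)$.

Moreover $\bar f_u\le n/|I|$, so $\bar f_u>\tau$ requires $n/2\le|I|<nJ$. This leaves at most $\log_2J+2$ sizes. Each contributes at most $n/(JL)$ to the conditional mean of $(\bar f_u-\tau)_+$. Since $\mathbb E|\Phi|=qL$, the right side of (10) is at most $q(\log_2J+4)/J$. ∎

**Proof of Proposition 3.4.** (i) The guarantees already cover all coefficients, so only the upper bounds need proof. Each comes from a finite population in which $\mathbb EG_Z(u)\le x\,\mathbb EG^*(u)$ for every fair $Z$, with $\mathbb EG^*(u)>0$. Both gains are Lipschitz in $u$, uniformly in $Z$. We may therefore replace $u$ by a variable with finitely many values, at the cost of replacing $x$ by $2x$.

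Choose a smooth curve $u(t)$, compactly supported in $(0,1)$, that visits all these values. On $[0,2]$, give the scarcest treatment the conditional survival function
$$1-t/2+\varepsilon\,u'(t)^\top Y,$$
and give the other treatments $1-t/2$. Since $Y$ is bounded, these are survival functions for small $\varepsilon>0$. The restricted mean contrast at horizon $t$ is $\varepsilon\,u(t)^\top Y$, which has the form (1) with basis $Y$. Every fair score thus retains at most $2x$ at some horizon.

(ii) Replacing $\boldsymbol b$ by $Y$ changes the retention of no fair score, so it suffices to consider populations with $\boldsymbol b=Y$. Let $P_s$ be the law of $Z$ in group $s$, and let $P$ be its overall law, so that $P\ge\gamma P_s$. With probability $\gamma$ put $Z'=Z$. Otherwise draw $Z'$ from $(P-\gamma P_S)/(1-\gamma)$, independently of $X$ given $S$.

Then $Z'$ is fair and has law $P$. The second branch contributes no gain, because $\mathbb E[Y\mid S]=0$. Applying the same strategy to $Z'$ therefore preserves its shares and multiplies its gain by $\gamma$. ∎

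**Proof of Proposition 3.5.** The strategy $\widehat g$ depends on the patient only through $Z^\circ$, so it is fair. For any strategy $g$, we have $\sum_a(g_a-q_a)=0$ and $\sum_a|g_a-q_a|\le2$. Hence its true gain and its gain under $\widehat\beta$ differ by at most $2\epsilon$. Apply this to $\widehat g$ and to $g$, and use $G_{Z^\circ}(\widehat\beta)\ge rG^*(\widehat\beta)$ with $r\le1$. ∎
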